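# THE TRACE RATIO PROBLEM UNDER A CHANGE OF METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the maximizers of $\mathrm{Tr}[V^TAV]/\mathrm{Tr}[V^TBV]$, over $n\times p$ matrices with $V^TCV=I$, depend on the positive definite matrix $C$. Here $A$ is symmetric and $B$ is positive definite. We characterize the subspaces and values that are optimal for some $C$. If $A\ne0$ is positive semi-definite of rank less than $p$, almost every subspace qualifies. For positive semi-definite $A$, a subspace that is optimal for one metric attains at least $4/(1+\kappa)^2$ of the optimum for another, where $\kappa$ is their relative condition number. This is the best constant valid for all $p$. When the first metric is $B$, which gives Fisher's subspace, we find the exact constant for every $p\geq2$. The supremum of the optimum over diagonal metrics equals the largest Fisher ratio attainable with $n-p+1$ coordinates.

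**Key words.** Trace ratio, Linear Discriminant Analysis, Kantorovich inequality, Ritz values, Feature scaling.

## 1. Introduction.

In supervised dimension reduction, a matrix $A$ measures the scatter between classes and a matrix $B$ the scatter within them. Ngo, Bellalij, and Saad [11] formulate the search for a good $p$-dimensional projection as

$$\rho_*(C)=\max_{V\in\mathbb R^{n\times p},\ V^TCV=I}\ \frac{\mathrm{Tr}[V^TAV]}{\mathrm{Tr}[V^TBV]}.\tag{1.1}$$

They then set $C=I$, which a change of variables always allows. For given data, however, the choice of $C$ matters. Transforming the data by $x\mapsto Tx$ before solving the problem with $C=I$ amounts to choosing $C=(T^TT)^{-1}$. A change of physical units gives a diagonal $C$. The choice $C=B$ gives the generalized eigenvalue problem of Fisher's Linear Discriminant Analysis (LDA), the usual substitute for the trace ratio problem. We ask *how much of the solution of (1.1) is determined by $A$ and $B$, and how much by $C$.*

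Most of the literature keeps the metric fixed and concerns algorithms [11, 13, 14] or perturbations of $A$ and $B$ [15]. The closest results we know are the bounds on $\rho_*$ in [11, Section 4.1] and the comparison with Fisher's method in [4], where examples show that the two subspaces can differ considerably. Conditions under which several Fisher objectives agree are studied in [8]. We have not found a description of the possible solutions, or sharp bounds on the loss caused by changing the metric.

The goal of this paper is to provide both. Section 3 shows that an unrestricted metric leaves little to the data. In LDA with $c$ classes, $A\neq0$ and $p\ge c$, *almost every subspace is the unique solution for some $C$*. Section 4 shows that a bound $\kappa$ on the relative condition number of two metrics restores control. For positive semi-definite $A$, the guaranteed fractions of the optimum are as follows.

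| Subspace optimal for | Evaluated with | Fraction retained | Best possible |
|---|---|---|---|
| $C$ | $C'$ | $4/(1+\kappa)^2$ | among constants independent of $p$ |
| $B$ | $C$ | $4(\kappa+p-1)/\big(p(1+\kappa)^2\big)$ | for each $p\ge2$, with $n=2p$ |
| $C$ | $B$ | $1/\kappa$ | among constants independent of $p$ |

These bounds need no eigenvalue gap. They play the role that Kantorovich-type inequalities [3] play for least squares computed with the wrong weights. Section 5 treats changes of units, and Section 6 gives the extremal examples.

Throughout, matrices are real, $A$ is symmetric, $B$ is positive definite, and a *metric* is a symmetric positive definite matrix. We write $M\preceq N$ when $N-M$ is positive semi-definite, and $t_\pm=\max(\pm t,0)$.

## 2. Preliminaries.

Let $\mathcal S$ be a $p$-dimensional subspace with basis $V$. Its trace ratio in the metric $C$ is

$$R_C(\mathcal S)=\frac{\mathrm{Tr}[(V^TCV)^{-1}V^TAV]}{\mathrm{Tr}[(V^TCV)^{-1}V^TBV]},\tag{2.1}$$

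which does not depend on the basis. We call $\mathcal S$ *optimal for $C$* if $R_C(\mathcal S)=\rho_*(C)$. Multiplying $C$ by a positive scalar changes nothing. Neither does a simultaneous congruence of all the matrices, applied with the matching map of subspaces. We denote by $\kappa(C,C')$ the ratio of the largest to the smallest eigenvalue of $C^{-1}C'$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the pencil $(A,B)$. Let $\theta_1\ge\dots\ge\theta_p$ be its Ritz values on $\mathcal S$, that is, the eigenvalues of $(V^TAV,V^TBV)$. Then $\theta_j\le\lambda_j$, and

$$pR_B(\mathcal S)=\theta_1+\dots+\theta_p,\qquad p\rho_*(B)=\lambda_1+\dots+\lambda_p .$$

A subspace that is optimal for $B$ will be called a *Fisher subspace*.

Set $G(\rho)=A-\rho B$ and let $\mu_1(\rho)\ge\dots\ge\mu_n(\rho)$ be the eigenvalues of the pencil $(G(\rho),C)$. We use the following result from [11, Section 4]; see also [14].

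**Lemma 2.1.** *The function $f(\rho)=\mu_1(\rho)+\dots+\mu_p(\rho)$ is strictly decreasing and its root is $\rho_*(C)$. A subspace is optimal for $C$ if and only if it is spanned by eigenvectors associated with $\mu_1,\dots,\mu_p$ at this root.*

Two standard facts will also be needed. The first is Ostrowski's theorem [6, Section 4.5]. If $M$ is symmetric and $\kappa^{-1}I\preceq H\preceq I$, then the $j$-th largest eigenvalue of $(M,H)$ is $w_j$ times that of $M$, with $1\le w_j\le\kappa$. The second is the chord bound that underlies the classical Kantorovich inequality: for $0<\alpha\le\beta$,

$$\alpha I\preceq Z\preceq\beta I\quad\Longrightarrow\quad Z^{-1}\preceq\frac{(\alpha+\beta)I-Z}{\alpha\beta}.\tag{2.2}$$

Equality holds in (2.2) when every eigenvalue of $Z$ is $\alpha$ or $\beta$.

## 3. Existence of a metric with a given solution.

The inertia of $G(\rho)$ does not depend on $C$. It turns out to be the only obstruction to prescribing the solution.

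**Theorem 3.1.** *Let $\mathcal S$ be a $p$-dimensional subspace and $\rho$ a real number. There is a metric for which $\mathcal S$ is optimal with value $\rho$ if and only if one of the following holds:*

1. *$\rho=\theta_p=\lambda_1$;*
2. *$\theta_p<\rho<\theta_1$, and $\mathrm{sign}(\theta_j-\rho)=\mathrm{sign}(\lambda_j-\rho)$ for $j=1,\dots,p$.*

*In the second case the metric can be chosen so that $\mathcal S$ is the only optimal subspace.*

*Proof.* Write $G=G(\rho)$ and suppose that $\mathcal S$ is optimal for $C$ with value $\rho$. By Lemma 2.1, the numbers $\mu_1,\dots,\mu_p$ are the Ritz values of $(G,C)$ on $\mathcal S$. Apply Sylvester's law of inertia on $\mathbb R^n$ and on $\mathcal S$. It shows that $\mu_j$ has the sign of both $\lambda_j-\rho$ and $\theta_j-\rho$ for $j\le p$. These $\mu_j$ sum to zero. Either they all vanish, which gives (1), or $\mu_1>0>\mu_p$, which gives (2).

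Conversely, in case (1) take $C=B$. In case (2), the form $G$ restricted to $\mathcal S$ has $k\ge1$ positive, $z\ge0$ zero, and $l\ge1$ negative eigenvalues. Since $\lambda_p<\rho$, the form $G$ on $\mathbb R^n$ also has exactly $k$ positive and $z$ zero eigenvalues.

Choose a $G$-orthogonal basis $x_1,\dots,x_p$ of $\mathcal S$ for which $x_j^TGx_j$ takes the values $1/k$, $0$, $-1/l$ with multiplicities $k,z,l$. Let $\mathcal E$ be the span of the vectors with nonzero value and $\mathcal E'$ its $G$-orthogonal complement. Then $\mathbb R^n=\mathcal E\oplus\mathcal E'$, and $G$ is negative semi-definite on $\mathcal E'$ with nullity $z$.

The $z$ basis vectors with value zero lie in $\mathcal E'$, so they span the null space of this semi-definite form. On a complement of their span in $\mathcal E'$, the form is negative definite. Choose a $G$-orthogonal basis $x_{p+1},\dots,x_n$ of that complement with $x_j^TGx_j=-2$.

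Let $X=[x_1,\dots,x_n]$ and $C=(XX^T)^{-1}$. Then $X^TCX=I$ and $X^TGX$ is diagonal. Its first $p$ diagonal entries sum to zero and are strictly larger than the others. Lemma 2.1 completes the proof. □

**Corollary 3.2.**

1. *A subspace is optimal for some metric if and only if $\theta_p=\lambda_1$ or $\theta_k>\lambda_{k+1}$ for at least one $k\le p-1$.*
2. *If $\lambda_p<\lambda_1$, the values $\rho_*(C)$ fill exactly the open interval $(\lambda_p,\lambda_1)$.*
3. *If $A\succeq0$ has rank $r$ with $1\le r\le p-1$, then every subspace outside a proper algebraic subset of the Grassmannian is the unique optimal subspace for some metric.*

*Proof.* If $\theta_k>\lambda_{k+1}$, any $\rho$ strictly between these two numbers satisfies condition (2) of the theorem. Conversely, if that condition holds and exactly $k$ Ritz values exceed $\rho$, then $1\le k\le p-1$ and $\theta_k>\rho\ge\lambda_{k+1}$. This proves the first part.

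For the second part, case (1) of the theorem is impossible and case (2) forces $\lambda_p<\rho<\lambda_1$. A Fisher subspace satisfies (2) for every such $\rho$.

For the third part, $\theta_r>0=\lambda_{r+1}$ whenever $V^TAV$ has rank $r$. This fails only on a proper algebraic subset. □

For example, suppose $\lambda_1>\lambda_2$ and $p\ge2$. Then the leading Fisher direction, completed by *any* $p-1$ further independent directions, solves a trace ratio problem for the pair $A,B$.

## 4. Metrics with bounded condition number.

The metrics constructed above may be very ill conditioned. We now bound the condition number.

### 4.1. Localization of the optimum.

Define

$$P(\rho)=\sum_{j=1}^p(\lambda_j-\rho)_+,\qquad Q(\rho)=\sum_{j=1}^p(\lambda_j-\rho)_- .$$

For $\kappa\ge1$, let $e_-$ and $e_+$ be the roots of the strictly decreasing functions $P-\kappa Q$ and $\kappa P-Q$. In statistical language they are expectiles [10] of $\lambda_1,\dots,\lambda_p$.

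Suppose that $\kappa(B,C)\le\kappa$, and normalize so that $B=I$ and $\kappa^{-1}I\preceq C\preceq I$. Ostrowski's theorem gives $\mu_j(\rho)=w_j(\lambda_j-\rho)$ with $1\le w_j\le\kappa$. Hence $P-\kappa Q\le f\le\kappa P-Q$, and so $e_-\le\rho_*(C)\le e_+$.

To attain $e_+$, diagonalize $A$ and take $C=\mathrm{diag}(1/w_j)$, with $w_j=\kappa$ if $\lambda_j>e_+$ and $w_j=1$ otherwise. The numbers $w_j(\lambda_j-e_+)$ are then in decreasing order, and $f(e_+)=0$. To attain $e_-$, take $w_j=1$ if $\lambda_j>e_-$ and $w_j=\kappa$ otherwise. Continuity along the segment joining these two metrics yields the intermediate values. This proves the following statement.

**Proposition 4.1.** *As $C$ ranges over the metrics with $\kappa(B,C)\le\kappa$, the values $\rho_*(C)$ fill exactly $[e_-,e_+]$.*

This interval lies inside the interval $[\lambda_p,\lambda_1]$ of [11, Proposition 4.2]. It cannot be reduced using only the $\lambda_j$ and the bound $\kappa$.

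### 4.2. Using a solution in another metric.

When $A\succeq0$, it is clear from (2.1) that replacing $C$ by $C'$ changes the ratio of any fixed subspace by a factor of at most $\kappa=\kappa(C,C')$. Applying this twice shows that an optimal subspace retains a fraction $\kappa^{-2}$ of the new optimum. However, the fall of the old solution and the rise of the optimum cannot both be extreme.

**Theorem 4.2.** *Let $A\succeq0$ be nonzero, let $\mathcal S$ be optimal for $C$, and let $\kappa=\kappa(C,C')$. Then*

$$\frac{\rho_*(C)}{R_{C'}(\mathcal S)}+\frac{\rho_*(C')}{\rho_*(C)}\le1+\kappa,\tag{4.1}$$

*and consequently*

$$R_{C'}(\mathcal S)\ge\frac{4}{(1+\kappa)^2}\,\rho_*(C').\tag{4.2}$$

*Proof.* Normalize so that $C=I$ and $C'=H$ with $\kappa^{-1}I\preceq H\preceq I$. Scale $A$ so that $\rho_*(I)=1$. Let $G=A-B$ have eigenvalues $\mu_j$, and write $G=G_+-G_-$ for its decomposition into positive and negative parts.

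If $\mu_1=\dots=\mu_p=0$, then $G\preceq0$ and $G$ vanishes on $\mathcal S$. Both terms in (4.1) then equal one. Otherwise $\mu_p<0$, the range of $G_+$ lies in $\mathcal S$, and

$$m:=\mathrm{Tr}[G_+]=\sum_{j=1}^p(\mu_j)_->0 .$$

We bound both terms of (4.1) using the single number $h=\mathrm{Tr}[G_+H]/m\in[\kappa^{-1},1]$.

*The new optimum.* Let $V^THV=I$ and $X=VV^T$, so that $X\preceq H^{-1}$. Since $V^TV\succeq I$, we also have $X\succeq\Pi$, where $\Pi$ is the orthogonal projector onto the range of $V$. By (2.2),

$$\mathrm{Tr}[G_+X]\le\mathrm{Tr}[G_+H^{-1}]\le m(1+\kappa-\kappa h).$$

The $p$ smallest eigenvalues of $G_-$ sum to $m$, so $\mathrm{Tr}[G_-X]\ge\mathrm{Tr}[G_-\Pi]\ge m$.

Next, $B\succeq0$ and $B\succeq-G$. The $j$-th smallest eigenvalue of $B$ is therefore at least $(\mu_j)_-$, and $\mathrm{Tr}[BX]\ge\mathrm{Tr}[B\Pi]\ge m$. As $\kappa-\kappa h\ge0$, we obtain

$$\frac{\mathrm{Tr}[AX]}{\mathrm{Tr}[BX]}=1+\frac{\mathrm{Tr}[GX]}{\mathrm{Tr}[BX]}\le1+\kappa-\kappa h .$$

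Thus $\rho_*(H)\le1+\kappa-\kappa h$.

*The old solution.* Choose an $H$-orthonormal basis $v_1,\dots,v_p$ of $\mathcal S$ that diagonalizes $G$ on $\mathcal S$. Put

$$\nu_j=v_j^TGv_j,\qquad N_\pm=\sum_j(\nu_j)_\pm,\qquad g=\sum_j\min(v_j^TAv_j,\ v_j^TBv_j)\ge0 .$$

Then

$$R_H(\mathcal S)=\frac{N_++g}{N_-+g}\ge\min\Big(1,\frac{N_+}{N_-}\Big).$$

Ostrowski's theorem, applied on $\mathcal S$, gives $0<N_-\le\kappa m$.

To bound $N_+$, let the columns of $E$ be orthonormal eigenvectors for the positive eigenvalues $\mu_1,\dots,\mu_k$ of $G$, and set $K=E^THE$. The columns of $EK^{-1/2}$ lie in $\mathcal S$ and are $H$-orthonormal. The trace of $G$ on these columns cannot exceed $N_+$. Two applications of the Cauchy–Schwarz inequality give

$$N_+\ge\sum_{j=1}^k\mu_j(K^{-1})_{jj}\ge\sum_{j=1}^k\frac{\mu_j}{K_{jj}}\ge\frac{m^2}{\sum_j\mu_jK_{jj}}=\frac mh .$$

Since $\kappa h\ge1$, it follows that $1/R_H(\mathcal S)\le\kappa h$.

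Adding the two bounds proves (4.1). The product of its two terms is at most $(1+\kappa)^2/4$, which is (4.2). □

### 4.3. Relation to the generalized eigenvalue problem.

More can be said when one of the metrics is $B$. Suppose first that we compute a Fisher subspace and orthonormalize it in the metric $C$.

**Theorem 4.3.** *Let $A\succeq0$ and $p\ge2$. Let $\mathcal S$ be a Fisher subspace and $\kappa=\kappa(B,C)$. Then*

$$R_C(\mathcal S)\ge\frac{4(\kappa+p-1)}{p(1+\kappa)^2}\,\rho_*(C).\tag{4.3}$$

*For every $p\ge2$ and $\kappa\ge1$, equality occurs for some nonzero $A\succeq0$ with $n=2p$.*

*Proof.* Normalize so that $B=I$ and $\kappa^{-1}I\preceq C\preceq I$. Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $A$ spanning $\mathcal S$. We have

$$A\preceq\lambda_pI+\sum_{j<p}(\lambda_j-\lambda_p)u_ju_j^T,$$

and the two sides agree on $\mathcal S$. All coefficients on the right are nonnegative. The ratio (2.1) is linear and monotone in $A$, and equals one when $A=I$. The constant in (4.3) is at most one. It therefore suffices to prove (4.3) for $A=uu^T$, where $u$ is a unit vector in $\mathcal S$.

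Put $h=u^TCu$ and $t=1+(p-1)\kappa h$. Let $V$ be an orthonormal basis of $\mathcal S$ with first column $u$, and let $Y=(V^TCV)^{-1}$. Then $Y\preceq\kappa I$ and $Y_{11}\ge1/h$, so

$$R_C(\mathcal S)=\frac{Y_{11}}{\mathrm{Tr}[Y]}\ge\frac{Y_{11}}{Y_{11}+(p-1)\kappa}\ge\frac1t.\tag{4.4}$$

Now let $\rho=\rho_*(C)>0$. The eigenvalues of $uu^T-\rho I$ after the first all equal $-\rho$. Ostrowski's theorem gives $\mu_j\le-\rho$ for $j\ge2$, and so $\mu_1\ge(p-1)\rho$ by Lemma 2.1. An eigenvector $x$ for $\mu_1$ thus satisfies

$$(u^Tx)^2\ge\rho\,x^TZx,\qquad Z=I+(p-1)C .$$

The spectrum of $Z$ lies in $[1+(p-1)/\kappa,\ p]$. The Cauchy–Schwarz inequality and (2.2) yield

$$\rho_*(C)\le u^TZ^{-1}u\le\frac{p(\kappa+1)-t}{p(\kappa+p-1)}.\tag{4.5}$$

Inequality (4.3) follows from (4.4), (4.5), and $t\,(p(\kappa+1)-t)\le p^2(\kappa+1)^2/4$. The equality case is constructed in Section 6.1. □

For $p=2$ the constant is $2/(1+\kappa)$. In the opposite direction, we can ask how much of Fisher's criterion a trace ratio solution retains.

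**Theorem 4.4.** *Let $A\succeq0$, let $\mathcal S$ be optimal for $C$, and let $\kappa=\kappa(B,C)$. Then*

$$\theta_1+\dots+\theta_p\ge\frac{\lambda_1+\dots+\lambda_p}{\kappa}.\tag{4.6}$$

*Proof.* This time normalize so that $C=I$ and $I\preceq B\preceq\kappa I$. Put $\rho=\rho_*(I)\geq 0$ and $G=G(\rho)$. By Lemma 2.1, $G=G_1\oplus G_2$ along $\mathcal S\oplus\mathcal S^\perp$, with

$$\mathrm{Tr}[G_1]=0,\qquad G_1\succeq-sI,\qquad G_2\preceq-sI,\qquad s=-\mu_p\ge0 .$$

Let $A_1$ and $B_1$ be the compressions of $A$ and $B$ to $\mathcal S$, and define

$$\sigma=\min(s,\rho),\qquad N=G_1+\sigma B_1=A_1-(\rho-\sigma)B_1 .$$

If $\sigma=s$, then $N\succeq G_1+sI\succeq0$. If $\sigma=\rho$, then $N=A_1\succeq0$. In both cases $\mathrm{Tr}[N]=\sigma\mathrm{Tr}[B_1]\ge p\sigma$.

We also have $G\preceq(N\oplus0)-\sigma I$, and hence

$$A\preceq(\rho-\sigma/\kappa)B+(N\oplus0).$$

Take the trace on a $B$-orthonormal basis $V$ of a Fisher subspace. Using $VV^T\preceq B^{-1}$ and then (2.2), we get

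$$\begin{aligned}
\sum_{j=1}^p\lambda_j&\le p(\rho-\sigma)+p\sigma(1-\kappa^{-1})+\mathrm{Tr}[(N\oplus0)B^{-1}]\\
&\le p(\rho-\sigma)+\mathrm{Tr}[N(2I-B_1/\kappa)]\\
&\le p(\rho-\sigma)+\kappa\,\mathrm{Tr}[NB_1^{-1}].
\end{aligned}$$

The last step uses $2-y\le1/y$ for $y>0$. Finally,

$$\sum_{j=1}^p\theta_j=\mathrm{Tr}[A_1B_1^{-1}]=p(\rho-\sigma)+\mathrm{Tr}[NB_1^{-1}],$$

and both terms on the right are nonnegative. This proves (4.6). □

In particular, a metric that makes a poorly discriminating subspace optimal, as in Corollary 3.2, must be ill conditioned relative to $B$.

## 5. Changes of units.

We now let $C$ range over all positive diagonal matrices. By continuity, the values $\rho_*(C)$ form an interval. For $J\subset\{1,\dots,n\}$, let $A_J$ and $B_J$ be the principal submatrices indexed by $J$. The number $\lambda_1(A_J,B_J)$ is the best Fisher ratio of a single direction that uses only the features in $J$.

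**Theorem 5.1.** *For $1\le p\le n$,*

$$\sup_{C\ \mathrm{diagonal}}\rho_*(C)=\max_{|J|=n-p+1}\lambda_1(A_J,B_J).\tag{5.1}$$

The inequality "$\le$" comes down to writing a projector of rank $p$ as a sum of matrices $xx^T$, each $x$ having at most $n-p+1$ nonzero entries. That fact is known from work on factor width and locally positive semi-definite matrices [2, 7]. We include a direct proof by the Cauchy–Binet argument used for weighted least squares in [1].

*Proof.* Let $V$ have rows $r_i^T$, and let $C=\mathrm{diag}(c_i)$. For $|T|=p-1$, put $c_T=\prod_{i\in T}c_i$ and define $z_T\in\mathbb R^p$ by $z_T^Ty=\det[\,y,(r_i)_{i\in T}]$. Expand $\det(V^TCV+\tau yy^T)$ by the Cauchy–Binet formula and compare the coefficients of $\tau$. This gives

$$\mathrm{adj}(V^TCV)=\sum_Tc_Tz_Tz_T^T .$$

The vector $x_T=Vz_T$ vanishes on $T$, and (2.1) becomes

$$R_C(\mathcal S)=\frac{\sum_Tc_T\,x_T^TAx_T}{\sum_Tc_T\,x_T^TBx_T}.$$

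This is a weighted mean of Rayleigh quotients of vectors with at most $n-p+1$ nonzero entries, which proves "$\le$".

Conversely, let $x$ be supported on $J$ and attain $\lambda_1(A_J,B_J)$. Let $\mathcal S$ be spanned by $x$ and the $p-1$ coordinate vectors outside $J$. Take $c_i=1$ on $J$ and $c_i=\tau$ elsewhere. Then $R_C(\mathcal S)\to x^TAx/x^TBx$ as $\tau\to\infty$. □

Optimizing the units together with the projection therefore yields the value of a *one-dimensional* feature selection problem. When $p$ is part of the input, this value is NP-hard to determine, by the clique reduction for sparse principal components [9]. Indeed, let $B=I$ and let $A-nI$ be the adjacency matrix of a graph. With $k=n-p+1$, the value (5.1) equals $n+k-1$ exactly when the graph has a clique of size $k$.

For two classes with uncorrelated features, both ends of the interval are explicit.

**Proposition 5.2.** *Let $A=aa^T$ and let $B$ be diagonal. Order the numbers $d_i=a_i^2/b_{ii}$ decreasingly. Over diagonal metrics,*

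$$\inf\rho_*(C)=\min_{0\le j<p}\frac{d_{j+1}+\dots+d_n}{p-j},\qquad\sup\rho_*(C)=d_1+\dots+d_{n-p+1}.$$

*Proof.* The supremum follows from (5.1). Denote the stated minimum by $\omega$, and rescale so that $B=I$.

Given $C$, let $T$ index $p-1$ of the largest $c_i$, and let $J$ be its complement. Let $x$ agree with $a$ on $J$ and vanish on $T$. If this vector is zero, take instead any nonzero $x$ supported on $J$.

The trace ratio of the span of $x$ and the coordinate vectors in $T$ is a weighted mean of $p$ numbers. These are the $d_i$ for $i\in T$, with weights $1/c_i$, and $\sum_{i\in J}d_i$, with weight $x^Tx/x^TCx$. The last weight is the largest. List the terms by increasing weight. The weight vector is then a nonnegative combination of indicators of final segments of the list.

The terms in a final segment of length $p-j$ add up to the sum of all but $j$ of the $d_i$. Their average is thus at least $\omega$, and so $\rho_*(C)\ge\omega$.

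Conversely, let $j$ attain the minimum and let $\rho>\omega$. Take $c_i=\tau$ for $i\le j$ and $c_i=1$ otherwise, and put $d=d_{j+1}+\dots+d_n$. As $\tau\to\infty$, the eigenvalues of $(G(\rho),C)$ tend to $0$ ($j$ times), $d-\rho$ (once), and $-\rho$ ($n-j-1$ times). Any $p$ of these sum to at most $d-(p-j)\rho<0$. Hence $\rho_*(C)<\rho$ for large $\tau$. □

For instance, with all $d_i=1$, a change of units alone moves the optimum from $n/p$ to arbitrarily near $n-p+1$.

## 6. Examples.

This section proves the sharpness claims made in the introduction.

### 6.1. Sharpness of Theorems 4.2 and 4.3.

Write $\mathbb R^{2p}=\mathbb R^2\oplus\mathcal F_1\oplus\mathcal F_2$ with $\dim\mathcal F_i=p-1$, and take

$$B=I,\qquad C=\mathrm{diag}(\kappa^{-1},1)\oplus\kappa^{-1}I\oplus I,\qquad A=uu^T .$$

Here $u$ is a unit vector in the first block, so $h=u^TCu$ can be any number in $[\kappa^{-1},1]$.

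The subspace $\mathcal S=\mathrm{span}(u)\oplus\mathcal F_1$ is a Fisher subspace, and $R_C(\mathcal S)=1/t$ in the notation of (4.4). The subspace $\mathrm{span}(Z^{-1}u)\oplus\mathcal F_2$ has ratio $u^TZ^{-1}u$. Since $Z$ has only the two extreme eigenvalues, equality holds throughout (4.5).

The parameter $t$ ranges over $[p,\ 1+(p-1)\kappa]$. For $p\ge2$ this interval contains $p(\kappa+1)/2$, which gives equality in (4.3). Letting $p\to\infty$ shows that (4.2) cannot be improved.

Moreover, $\rho_*(B)=1/p$. For fixed $h$ and $p\to\infty$, the two terms of (4.1), taken for the metrics $B$ and $C$, tend to $\kappa h$ and $1+\kappa-\kappa h$. Thus (4.1) is asymptotically sharp for every value of its first term in $[1,\kappa]$.

Ties between eigenvalues are not essential here. Adding $\delta(I+\Pi_{\mathcal S})$ to $A$, where $\Pi_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$, makes $A$ positive definite and $\mathcal S$ the unique Fisher subspace. All the ratios converge to those above as $\delta\downarrow0$.

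### 6.2. Sharpness of Theorem 4.4.

Take $C=I$ and, with blocks of sizes $1$, $p-1$, $p-1$,

$$A=(\kappa+p-1)\oplus0\oplus(\kappa-1)I,\qquad B=\kappa\oplus I\oplus\kappa I .$$

Then $G(1)=(p-1)\oplus(-I)\oplus(-I)$, so the span of the first two blocks is optimal. Its Ritz values sum to $(\kappa+p-1)/\kappa$, whereas $\lambda_1+\dots+\lambda_p=p$. The quotient tends to $1/\kappa$ as $p\to\infty$.

### 6.3. A quadratic loss with $p=2$.

For fixed $p$, the loss factor in Theorem 4.3 grows only linearly with $\kappa$. For two general metrics it can be quadratic already when $p=2$.

Let $a=(\sqrt2,1)^T$, $b=(1,\sqrt2)^T$ and $u=(\sqrt2,-1)^T/\sqrt3$. With $n=4$, take

$$A=(aa^T\oplus0)+\delta I,\qquad B=(bb^T\oplus I)+\delta I,$$

$$C=I,\qquad C'=\big(\tfrac13bb^T+\kappa^{-1}uu^T\big)\oplus\mathrm{diag}(\kappa^{-1},1).$$

Then $G(1)=\mathrm{diag}(1,-1,-1,-1)$, so $\mathcal S=\mathrm{span}(e_1,e_3)$ is optimal for $C$. As $\delta\downarrow0$, $R_{C'}(\mathcal S)$ tends to $6/(\kappa+5)$, while the ratio of $\mathrm{span}(u,e_4)$ in the metric $C'$ tends to $\kappa/3$. In the limit, the fraction retained is at most $18/(\kappa(\kappa+5))$.

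## 7. Conclusion.

The metric is a substantial part of a trace ratio model. When it is unrestricted, the data constrain the solution only through the sign condition of Theorem 3.1. When its condition number is bounded and $A\succeq0$, the loss from changing it obeys sharp Kantorovich-type bounds. These also quantify, in both directions, the difference between the trace ratio problem and its generalized eigenvalue substitute. When only the units vary, the supremum of the optimum is that of a feature selection problem.

Two questions remain open here. The best constants in (4.2) and (4.6) for a fixed $p$ have not been determined. Nor has the infimum over changes of units, outside the setting of Proposition 5.2.
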